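\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\yin}{y^{\mathrm{in}}}
\newcommand{\yout}{y^{\mathrm{out}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Steepest ascent on the margin:\\ deciding whether the bias reaches zero is EXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ linearly separable labelled points in $\R^m$, and move a unit vector uphill on the margin as steeply as possible. The Kurdyka-\L{}ojasiewicz inequality of Dohmatob (2020) forces the bias of this curve, i.e.\ its distance to the max-margin classifier, to decay exponentially at a dimension-free rate. More precisely, the bias is $(\beta+o(1))e^{-\gamma^*t}$, where $\gamma^*$ is the maximum margin, and $\beta=0$ exactly when the curve arrives in finite time. We ask how to tell whether it arrives, and prove that this problem is $\EXP$-complete, even when $\gamma^*$ is at least $0.9$ times the radius of the data. So, unconditionally, it has no polynomial-time algorithm, although the max-margin classifier itself has one. Under the promise that $\beta$ is either zero or at least a given exponentially small number, the problem is $\PSPACE$-complete. It follows that predicting a given iterate of full-batch normalized gradient descent on the exponential loss, from a given initial point and to within distance one, is $\PSPACE$-hard. We also show that in fixed dimension the curve has $\Theta(n^{\lfloor m/2\rfloor})$ pieces in the worst case.
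\end{abstract}

\section{Introduction}

Throughout, $\|\cdot\|$ is the euclidean norm on $\R^m$, with $m\ge2$, and $\mathbb S_{m-1}$ is the unit sphere. We study binary classification by hyperplanes through the origin. Each feature vector is multiplied by its label, so a dataset is a list of examples $z_1,\ldots,z_n\in\R^m$. Put $R:=\max_i\|z_i\|$ and $P:=\conv\{z_1,\ldots,z_n\}$. The margin function is
\[
\gamma(x):=\min_{i\in[n]}\ip{z_i}{x},\qquad x\in\R^m.
\]
The examples attaining the minimum are the \emph{support vectors} of $x$, and their indices form its \emph{support set} $I(x)$.

We assume that $\gamma^*:=\max_{w\in\mathbb S_{m-1}}\gamma(w)$ is positive. The maximizer $w^*$ is then unique, and $p^*:=\gamma^*w^*$ is the point of $P$ nearest to the origin. The \emph{bias} of a unit vector $w$ is $\|w-w^*\|$.

\citet{dohmatob} proved that the strong slope of the negative margin on the sphere satisfies a Kurdyka-\L{}ojasiewicz (KL) inequality with exponent $1/2$. He deduced that the bias is controlled by the square root of the margin deficit, and suggested that the inequality could lead to very fast algorithms.

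The strong slope comes with a canonical dynamics, its curve of maximal slope. This is the ideal hill-climbing method for the margin. The KL inequality makes it converge exponentially, and on some inputs it does better and reaches $w^*$ in finite time. Our question is the following.
\begin{quote}
\emph{Given the data and the starting point, can one tell whether steepest ascent on the margin reaches the max-margin classifier?}
\end{quote}

\subsection{Summary of main contributions}
\begin{itemize}
\item The question is $\EXP$-complete (Theorem~\ref{thm:exp}). So is the question whether a given example ever becomes a support vector along the curve.
\item If the leading coefficient of the bias is promised to be zero or at least $2^{-b}$, with $b$ in unary, the question is $\PSPACE$-complete (Theorem~\ref{thm:pspace}). This version survives discretization, and gives $\PSPACE$-hardness of predicting normalized gradient descent and the greedy perceptron (Corollary~\ref{cor:gd}).
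\item In fixed dimension, the largest possible number of pieces of the curve is $\Theta(n^{\lfloor m/2\rfloor})$ (Theorem~\ref{thm:legs}).
\end{itemize}
All the lower bounds hold with $\gamma^*\ge0.9R$, where the constant in the KL inequality is nearly as good as it can be. The main tool is Theorem~\ref{thm:sim}. It shows that steepest ascent on a dataset of polynomial size can perform, without any error, an exponentially long sequence of halfspace projections in any order specified by a Boolean circuit.

\subsection{Related works}

Curves of maximal slope were introduced by \citet{degiorgi}, and the contraction property of subgradient flows is classical \citep{brezis}. The unconstrained version of our curve appears in \citet{xiao}, as the minimum-margin stage of an idealized path for logistic gradient descent at large initialization. We regard its polygonal structure as known, and prove it only for completeness. \citet{chen} study KL exponents of piecewise linear-quadratic functions on the sphere, and obtain finite termination of a proximal method for problems such as sphere-constrained $\ell_1$-minimization. Margin and bias rates for normalized gradient descent are proved by \citet{ji}.

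Long paths in linear optimization go back to \citet{klee}. \citet{amenta} construct simplex paths of length $\Theta(n^{\lfloor d/2\rfloor})$ in dimension $d$, and \citet{gartner} construct exponentially long regularization paths for support vector machines. Closest to our setting, \citet{morin} show that steepest descent of a linear function over a polyhedron can take exponentially many steps. Exponential length is therefore to be expected. What Theorem~\ref{thm:legs} adds is the exact exponent for the margin in every dimension.

Predicting the simplex method is $\PSPACE$-complete for suitable pivot rules, including Dantzig's \citep{adler,fearnley}. The state of that method is a basis, so the problem cannot be harder than $\PSPACE$. In our problem the position within a face matters, and it can store an exponentially long tape. \citet{chatziafratis} show that online gradient descent for soft-margin support vector machines can simulate polynomial-space computations, when the examples are presented in a prescribed order. Our dynamics is autonomous and ascends a single concave function, so the order of operations has to come from the geometry of the data. General systems with piecewise constant derivatives are undecidable \citep{asarin}, but they may revisit a region indefinitely, which ours cannot. We know of no earlier $\EXP$-hardness result for the gradient flow of a convex function.

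We borrow two devices. Iterated sawtooth maps are familiar from depth separations \citep{telgarsky}, and the encoding of stacks by real numbers is that of \citet{siegelmann}.

\section{Main results}

\subsection{Preliminaries on the curve of maximal slope}

Since $p^*\in P$, we have $\gamma(w)\le\ip{p^*}{w}$. This gives the bias-via-margin bound in the form
\begin{equation}\label{eq:bias}
\|w-w^*\|^2\le 2\,\frac{\gamma^*-\gamma(w)}{\gamma^*},\qquad w\in\mathbb S_{m-1}.
\end{equation}
Let $F(x):=\conv\{z_i\mid i\in I(x)\}$, a face of $P$, and let $p(x)$ be its point of least norm. Note that $\ip{p(x)}{x}=\gamma(x)$. The strong slope of $-\gamma$ on the sphere is
\[
|\nabla\gamma|(w):=\limsup_{\mathbb S_{m-1}\ni w'\to w}\frac{(\gamma(w')-\gamma(w))_+}{\|w'-w\|}
=\max_{d\perp w,\ \|d\|\le1}\ \min_{z\in F(w)}\ip{z}{d}.
\]
The projection of $F(w)$ on $w^\perp$ is $F(w)-\gamma(w)w$, whose point of least norm is $p(w)-\gamma(w)w$. This vector is thus the direction of steepest ascent, and we obtain the KL inequality in the form
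\begin{equation}\label{eq:KL}
|\nabla\gamma|(w)^2=\|p(w)\|^2-\gamma(w)^2\ge(\gamma^*)^2-\gamma(w)^2.
\end{equation}

\begin{df}[Steepest ascent]
A \emph{starting point} is a vector $x^0\ne0$ with $\gamma(x^0)\ge0$. The \emph{steepest ascent curve} $w(t)\in\mathbb S_{m-1}$ and the \emph{unconstrained flow} $x(\tau)\in\R^m$ are the locally Lipschitz solutions, almost everywhere on $[0,\infty)$, of
\begin{align}
dw/dt&=p(w)-\gamma(w)w, & w(0)&=x^0/\|x^0\|,\label{eq:sphere}\\
dx/d\tau&=p(x), & x(0)&=x^0.\label{eq:flow}
\end{align}
A \emph{leg} is a maximal piece of the trajectory on which $p$ is constant.
\end{df}

The following elementary facts are proved in the appendix.

\begin{prop}[Finite arrival or exact exponential rate]\label{prop:basic}
Both solutions exist and are unique, and $w$ is a reparametrization of $x/\|x\|$. There are finitely many legs, and on the last one $x$ has velocity $p^*$. Let the \emph{residual} $r$ be the component of $x$ orthogonal to $w^*$ on that leg. Then $\|w(t)-w^*\|\le2e^{-\gamma^*t}$ for all $t$, and the limit
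\[
\beta:=\lim_{t\to\infty}e^{\gamma^*t}\|w(t)-w^*\|
\quad\text{exists and satisfies}\quad
\frac{\|r\|}{\|x^0\|}\le\beta\le\frac{2\|r\|}{\|x^0\|}.
\]
The curve reaches $w^*$ in finite time if and only if $\beta=0$. On the last leg, \eqref{eq:bias} and \eqref{eq:KL} are equalities.
\end{prop}

Thus a curve that does not arrive ends up saturating both the KL inequality and the square-root bound on the bias.

\subsection{Statement of main results}

An \emph{instance} consists of a separable dataset and a starting point, with rational entries written in binary. Both $n$ and $m$ are part of the input. Completeness refers to polynomial-time many-one reductions, and $\EXP$ is deterministic time $2^{\poly}$.

\begin{thm}[Exact arrival]\label{thm:exp}
The following problems are $\EXP$-complete, even for instances with $\gamma^*\ge0.9R$.
\begin{itemize}
\item[(a)] Does the steepest ascent curve reach $w^*$ in finite time?
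\item[(b)] Does a given example become a support vector of $w(t)$ at some time $t$?
\end{itemize}
\end{thm}

By the time hierarchy theorem, neither problem can be solved in polynomial time. In contrast, $p^*$ solves a convex quadratic program and can be computed exactly in polynomial time \citep{kozlov}.

The proof of Theorem~\ref{thm:exp} uses doubly exponentially small values of $\beta$. The next result gives the complexity when such values are excluded.

\begin{thm}[Arrival with a gap]\label{thm:pspace}
Given an instance and an integer $b$ in unary, with the promise that $\beta=0$ or $\beta\ge2^{-b}$, deciding whether $\beta=0$ is $\PSPACE$-complete. This remains true when $\gamma^*\ge0.9R$.
\end{thm}

The greedy perceptron of \citet{krauth} and normalized gradient descent on the exponential loss are, respectively,
\begin{equation}\label{eq:algs}
\tilde x_{k+1}=\tilde x_k+z_{i_k}\ \text{ with } i_k\in I(\tilde x_k),
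\qquad\qquad
\tilde x_{k+1}=\tilde x_k+\frac{\sum_ie^{-\ip{z_i}{\tilde x_k}}z_i}{\sum_ie^{-\ip{z_i}{\tilde x_k}}}.
\end{equation}
When $R\le1$, the second is gradient descent with unit stepsize on the convex, $1$-smooth function $\ln\sum_ie^{-\ip{z_i}{x}}$.

\begin{cor}[Discrete algorithms]\label{cor:gd}
Fix either iteration in \eqref{eq:algs}, with any tie-breaking rule. Given rational data with $R\le1$ and $\gamma^*\ge0.8$, a rational initial point $\tilde x_0$, and an integer $T$ in binary, it is $\PSPACE$-hard to compute a point within distance $1$ of $\tilde x_T$.
\end{cor}

\begin{thm}[Number of legs]\label{thm:legs}
For fixed $m$, every steepest ascent curve has $O(n^{\lfloor m/2\rfloor})$ legs. For all $m\ge2$ and $n\ge3m$, there is an instance with $\gamma^*\ge0.9R$ whose curve has at least $\frac12(\lfloor n/m\rfloor-1)^{\lfloor m/2\rfloor}$ legs.
\end{thm}

\begin{rmk}
These results concern following or predicting a trajectory. They do not rule out fast algorithms that find $w^*$ in another way.
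\end{rmk}

\section{Proof of main results}

We first collect three lemmas on the flow, and then prove the simulation theorem from which the hardness results follow.

\medskip\noindent{\bfseries Notations.} We work with the unconstrained flow, and a dot denotes $d/d\tau$. An example $z$ is identified with the linear form $\ip{z}{\cdot}$. We write $v_+:=\max(v,0)$ and $\clip(v):=v_+-(v-1)_+$. A rational number, vector or matrix is \emph{short} if its bit-length is polynomial in the size of the input under discussion.

\subsection{Auxiliary results on the flow}

The first two lemmas are standard, and are proved in the appendix.

\begin{lm}[Legs]\label{lm:legs}
From every $x^0\in\R^m$, \eqref{eq:flow} has a unique solution, and the distance between two solutions is nonincreasing. The solution is a polygonal line with vertices $x^0,\ldots,x^L$ and velocities $p_k=p(x^k)$, where $\|p_0\|>\cdots>\|p_L\|$ and $p_L=p^*$. Moreover:
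\begin{itemize}
\item[(i)] The support set is constant on the interior of each leg.
\item[(ii)] If $p_k$ is written as a convex combination of support vectors of $x^k$, then those with positive weight are support vectors on the whole leg, endpoints included.
\item[(iii)] For $k<L$,
\[
x^{k+1}=x^k+\frac{\ip{z_i-p_k}{x^k}}{\ip{p_k-z_i}{p_k}}\,p_k,
\]
where $i$ minimizes the fraction among the indices with a positive denominator.
\end{itemize}
\end{lm}

\begin{lm}[Tracking]\label{lm:track}
Let $h>0$, $\delta\ge0$, $\tilde x_0=x^0$ and $\tilde x_{k+1}=\tilde x_k+hg_k$, where $g_k\in P$ and $\ip{g_k}{\tilde x_k}\le\gamma(\tilde x_k)+\delta$. Then $\|\tilde x_k-x(kh)\|^2\le2kh(\delta+2hR^2)$.
\end{lm}

All our datasets have the following shape. Single out $D$ coordinates $x_0,\ldots,x_{D-1}$ of $\R^m$, and let $\Sigma:=x_0+\cdots+x_{D-1}$. For each $0\le j<D$, choose a nonempty finite set $L_j$ of linear forms on $\R^m$, each of norm at most $\rho:=1/(48D^3)$. The examples are
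\begin{equation}\label{eq:groups}
\Sigma+x_j-\lambda,\qquad 0\le j<D,\quad\lambda\in L_j.
\end{equation}
Those with a given $j$ form \emph{group} $j$. A point $x$ is \emph{tied} if every group contains a support vector of $x$. Equivalently, $x_j-\max_{\lambda\in L_j}\lambda(x)$ does not depend on $j$. The next lemma says that the flow preserves these nonlinear equations exactly.

\begin{lm}[Ties persist]\label{lm:tie}
The dataset \eqref{eq:groups} has $\gamma^*\ge0.9R>0$. If $x^0$ is tied, then so is $x(\tau)$ for all $\tau\ge0$. On each leg, the velocity is then a convex combination of examples that are support vectors throughout the leg, in which each group $j$ has total weight $q_j\ge1/(2D)$. Also, $1\le\dot x_0\le3$.
\end{lm}

\begin{proof}
Let $\mathbf 1\in\R^D\subseteq\R^m$ be the all-ones vector, and let $c:=(1+1/D)\sqrt D\le2D$. A convex combination of examples with group weights $q\in\R^D$ is within distance $\rho$ of $q+\mathbf 1$, and
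\[
\|q+\mathbf 1\|^2=c^2+\|q-\mathbf 1/D\|^2.
\]
Hence $\gamma^*\ge c-\rho$ and $R\le\sqrt{D+3}+\rho$. Since $c^2/(D+3)\ge8/9$ and $\rho\le1/48$, this gives $\gamma^*\ge0.9R$.

Suppose that a leg starts at a tied point. Averaging one support vector from each group shows that its velocity $p$ has $\|p\|\le c+\rho$. Write $p$ as a convex combination of support vectors, with group weights $q$. Then $\|q+\mathbf 1\|\le c+2\rho$, so
\[
\|q-\mathbf 1/D\|^2\le4c\rho+4\rho^2\le12D\rho=1/(4D^2).
\]
Thus $q_j\ge1/(2D)$ for all $j$. By Lemma~\ref{lm:legs}(ii), the whole leg is tied, including its endpoint, and we conclude by induction on the legs. Finally, $|\dot x_0-1-q_0|\le\rho\le q_0\le1$.
\end{proof}

\subsection{Steepest ascent runs projection programs}

\begin{df}
A \emph{projection program} consists of nonzero vectors $a_1,\ldots,a_K\in\mathbb Q^d$, an input $\yin\in\mathbb Q^d$, and a Boolean circuit with $N$ input bits computing a \emph{schedule} $\sigma:\{0,\ldots,2^N-1\}\to\{0,\ldots,K\}$. Let $\Pi_0$ be the identity, and let $\Pi_k$ be the projection onto the halfspace $\{y\mid\ip{a_k}{y}\le0\}$. The output of the program is
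\[
\yout:=\Pi_{\sigma(2^N-1)}\cdots\Pi_{\sigma(1)}\Pi_{\sigma(0)}\,\yin.
\]
\end{df}

\begin{thm}[Exact simulation]\label{thm:sim}
From a projection program one can compute, in polynomial time, a rational $\nu>0$ and an instance with $\gamma^*\ge0.9R$ whose residual is $r=(0,\nu\yout)$.
\end{thm}

\begin{proof}
The flow will contain a clock $s$ that runs from $1$ down to $0$. The ties will evaluate a circuit on $s$, and that circuit will switch the halfspaces on one at a time.

\medskip\noindent\emph{Step 1: the schedule as a function of the clock.}
For $0\le\alpha<2^N$, define the window $W_\alpha:=[1-(\alpha+1)2^{-N},\,1-\alpha2^{-N}]$. We construct $C_1,\ldots,C_K:[0,1]\to[0,1]$ such that
\begin{itemize}
\item[(C1)] $C_k=1$ on $W_\alpha$ if $k\ne\sigma(\alpha)$, and $C_k=1$ at the endpoints of every window;
\item[(C2)] $C_k=0$ on the middle quarter of $W_\alpha$ if $k=\sigma(\alpha)$.
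\end{itemize}

Let $s_0:=s$ and $s_{j+1}:=1-|2s_j-1|$. For $j<N$, the function $s_j-1/2$ is affine on each window, has slope $\pm2^j$, and does not vanish in its interior. So on the middle half of a window, the $N$ numbers $\clip(2^{N+2}(s_j-1/2))$ are constant bits. They form the reflected Gray code of $2^N-1-\alpha$, from which a circuit of polynomial size recovers $\alpha$.

Compose that circuit with the one for $\sigma$, and replace AND, OR and NOT by $\min$, $\max$ and $v\mapsto1-v$. This gives functions $\chi_k:[0,1]\to[0,1]$ that equal the indicator of $\sigma(\alpha)=k$ on the middle half of $W_\alpha$. The function $\clip(4s_{N+1}-2)$ is $0$ outside the middle halves and $1$ on the middle quarters. Therefore
\[
C_k:=1-\min\{\chi_k,\ \clip(4s_{N+1}-2)\}
\]
satisfies (C1) and (C2). The whole computation can be written as
\begin{equation}\label{eq:circuit}
h_0=1,\qquad h_1=s,\qquad h_j=\max_{l\in\{1,2\}}\sum_{i<j}c_{jli}h_i\quad(2\le j\le J),
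\end{equation}
with $J$ polynomial, short coefficients $c_{jli}$, and $C_k=h_{j(k)}$ for some indices $2\le j(k)\le J$.

\medskip\noindent\emph{Step 2: the instance.}
Let $D:=J+K+1$. We use the coordinates $(x_0,\ldots,x_{D-1},\xi,y)\in\R^D\times\R\times\R^d$. Put $u_0:=x_0$ and $u_j:=x_j-x_0$ for $j\ge1$. The dataset is \eqref{eq:groups} with
\begin{align*}
L_0&:=\{0\},\qquad L_1:=\{\varepsilon\xi,\,-\varepsilon\xi\},\\
L_j&:=\Big\{\sum_{i<j}c_{jli}\,\varepsilon^{j-i}u_i\ \Big|\ l=1,2\Big\}&&(2\le j\le J),\\
L_{J+k}&:=\big\{0,\ \varepsilon(\ip{a_k}{y}-u_{j(k)})\big\}&&(1\le k\le K).
\end{align*}
Every nonzero form carries a factor $\varepsilon$. So we can choose a short $\varepsilon\in(0,1)$ such that all the forms have norm at most $\rho$, and such that $\varepsilon|h_j(1)|\le1$ for all $j\le J$.

A point is tied if and only if $u_j=\max_{\lambda\in L_j}\lambda$ for every $j\ge1$. This system is triangular, so each value of $(x_0,\xi,y)$ determines one tied point. If $x_0>0$ and $s:=|\xi|/x_0\le1$, induction on $j$ in \eqref{eq:circuit} shows that this point has
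\begin{equation}\label{eq:wires}
u_j=\varepsilon^jx_0\,h_j(s)\quad(0\le j\le J),
\qquad
u_{J+k}=\varepsilon\big(\ip{a_k}{y}-u_{j(k)}\big)_+.
\end{equation}
Choose a short $\nu>0$ such that, for all $k$,
\begin{equation}\label{eq:nu}
\nu\|\yin\|\,\|a_k\|<\min\Big\{\varepsilon^J,\ \frac{\varepsilon\|a_k\|^2}{2D}\,2^{-N-4}\Big\}.
\end{equation}
The starting point is the tied point with $x_0=\xi=1$ and $y=\nu\yin$. It is short. It has $x_j\ge0$ for all $j$, so its margin $\Sigma+x_0$ is positive. By Lemma~\ref{lm:tie}, the flow stays tied and $\gamma^*\ge0.9R$.

\medskip\noindent\emph{Step 3: the clock.}
Only group $1$ involves $\xi$. Hence $\dot\xi=-\varepsilon q_1\operatorname{sign}(\xi)$ whenever $\xi\ne0$. As $q_1\ge1/(2D)$, the coordinate $\xi$ decreases to $0$ in finite time and stays there. Also, $x_0\ge1$ and $1\le\dot x_0\le3$. Thus $s=\xi/x_0$ decreases strictly from $1$ to $0$ in finite time, with $|\dot s|\le4$, and then stays at $0$. It crosses $W_0,W_1,\ldots$ in this order, and spends at least $2^{-N-4}$ units of time in each middle quarter.

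\medskip\noindent\emph{Step 4: the projections.}
Only the last $K$ groups involve $y$. Let $\theta_k\ge0$ be the weight, in the velocity, of the second example of group $J+k$. Since only support vectors carry weight,
\begin{equation}\label{eq:ydot}
\dot y=-\varepsilon\sum_k\theta_ka_k,
\qquad
\theta_k=\begin{cases}0&\text{if }\ip{a_k}{y}<u_{j(k)},\\ q_{J+k}&\text{if }\ip{a_k}{y}>u_{j(k)}.\end{cases}
\end{equation}
By \eqref{eq:wires}, $u_{j(k)}=\varepsilon^{j(k)}x_0C_k(s)\ge0$. So $\theta_k\ip{a_k}{y}\ge0$ for every $k$, and $\|y\|$ is nonincreasing. Together with \eqref{eq:nu}, this shows that
\begin{equation}\label{eq:closed}
C_k(s)=1\quad\Longrightarrow\quad\ip{a_k}{y}<\varepsilon^J\le u_{j(k)}\quad\Longrightarrow\quad\theta_k=0.
\end{equation}

Consider the time interval during which $s\in W_\alpha$, and let $k:=\sigma(\alpha)$. If $k=0$, then $y$ is constant, by (C1) and \eqref{eq:closed}. Otherwise $y$ can move only in the direction $-a_k$. The function $g:=\ip{a_k}{y}$ is then continuous, piecewise affine and nonincreasing, and $\dot g=0$ wherever $g<0$. In particular, $g$ cannot pass from a nonnegative value to a negative one. There are two cases.
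\begin{itemize}
\item If $g\le0$ at the start of the interval, then $y$ does not move.
\item If $g>0$ at the start, then $g$ stays nonnegative. In the middle quarter $u_{j(k)}=0$ by (C2), so \eqref{eq:ydot} gives $\dot g\le-\varepsilon\|a_k\|^2/(2D)$ as long as $g>0$. By Step 3 and \eqref{eq:nu}, $g$ reaches $0$.
\end{itemize}
In both cases the window replaces $y$ by exactly $\Pi_ky$. The maps $\Pi_k$ are positively homogeneous, so $y=\nu\yout$ when the clock reaches $0$.

\medskip\noindent\emph{Step 5: the last leg.}
From then on $\xi=s=0$ and $C_k(s)=1$ for all $k$. By \eqref{eq:closed}, $y$ is constant and $u_{J+k}=0$. By \eqref{eq:wires},
\[
x(\tau)=x_0(\tau)\,v+(0,\nu\yout)
\]
for a fixed vector $v$ whose $y$-block is zero. The last leg has velocity $p^*$, so $v$ is parallel to $w^*$. Hence $r=(0,\nu\yout)$.
\end{proof}

It remains to write programs. By a \emph{network} we mean a composition of rational linear maps and coordinatewise positive parts. Projections cannot increase norms, but they can evaluate any network up to a scalar factor.

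\begin{lm}[Projections evaluate networks]\label{lm:net}
For every network $\Phi:\R^d\to\R^d$ there are $d'\ge0$, $\kappa>0$, and a finite product of projections onto rational halfspaces through the origin of $\R^{d+d'}$ which maps $(y,0)$ to $(\kappa\Phi(y),0)$ for all $y$.
\end{lm}

\begin{proof}
Clearing denominators multiplies $\Phi$ by a positive constant, so we may assume that its matrices have integer entries. Call the coordinates registers. Using auxiliary registers that are zero at the start and at the end, $\Phi$ is computed by a finite list of instructions of the types
\[
y_i\leftarrow0,\qquad y_i\leftarrow(y_i)_+,\qquad y_i\leftarrow y_i\pm y_j\quad(i\ne j).
\]
These are positively homogeneous. It therefore suffices to implement each of them up to a positive factor common to all registers.

Projection onto a hyperplane is the product of the projections onto its two sides. This settles the first type, and the second is itself a halfspace projection.

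For the third type, use one more register $y_\circ$, initially zero. Projecting onto $\{y_l=y_\circ\}$ and then clearing $y_\circ$ halves the register $y_l$. Let $A$ and $B$ be the initial contents of $y_i$ and $y_j$. Halve $y_i$. Project onto $\{y_j=y_\circ\}$, which puts $B/2$ in both of these registers. Project onto $\{y_i=\pm y_\circ\}$, which puts $(A\pm B)/4$ in $y_i$. Finally clear $y_\circ$, halve $y_j$ once, and halve each register other than $y_i,y_j,y_\circ$ twice. This performs the instruction with the common factor $1/4$.
\end{proof}

\subsection{Proofs of the complexity results}

Every vector $p(x)$ is the projection of the origin onto the affine hull of some of the examples. Hence all these vectors are short, with a bound that does not depend on $x$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Membership.} The velocities $p_k$ are distinct and each is determined by a support set, so there are at most $2^n$ legs. We compute them one after another. By Lemma~\ref{lm:legs}(iii), $x^{k+1}=M_kx^k$ for a short matrix $M_k$. So the bit-length of $x^k$ is at most $(k+1)\poly$, and exact arithmetic takes exponential time in total. This produces the residual and all the support sets, which answers both questions.

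\emph{Hardness of (a).} Fix a language in $\EXP$. It is decided by a deterministic machine with two binary stacks, in at most $2^{\pi(\ell)}$ steps on inputs of length $\ell$, for some polynomial $\pi$. We make the accepting and rejecting states absorbing.

Following \citet{siegelmann}, encode a stack with bits $b_1b_2\cdots$, top first, by $S:=\sum_i(2b_i+1)4^{-i}\in[0,1)$. Encode a configuration by the vector consisting of the constant $1$, the indicator vector of the state, and the codes of the two stacks.

One step of the machine is computed on these codes by a fixed network $\Phi$, which reads all its constants from the first coordinate. Indeed, $\clip(4S)$ indicates whether the stack is nonempty, and $\clip(4S-2)$ is its top bit. Pushing $b$ gives $(S+2b+1)/4$, and popping gives $4S-2\clip(4S-2)-1$. Boolean operations give the next state and the indicator $\chi$ of each possible action on a stack. The new code of the stack is the sum, over the actions, of $(v+\chi-1)_+$, where $v\le1$ is the result of the action.

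Take the initial configuration, padded with zeros, as $\yin$. Repeat the projections given by Lemma~\ref{lm:net} exactly $2^{\pi(\ell)}$ times. By homogeneity, the registers then hold a positive multiple of the final configuration. Now clear every register except the indicator of the rejecting state, and pad the schedule with idle steps.

The $\alpha$th step of this schedule is computable in polynomial time, so a circuit for it can be built in polynomial time. We have $\yout=0$ if and only if the machine accepts. By Theorem~\ref{thm:sim} and Proposition~\ref{prop:basic}, this is equivalent to arrival in finite time.

\emph{Hardness of (b).} Replace the final clearing by a single projection $\Pi_K$, with a new index $K$. Let $\ip{a_K}{y}$ be the accepting indicator minus the rejecting indicator. In the proof of Theorem~\ref{thm:sim}, the second example of group $J+K$ is a support vector exactly when $\ip{a_K}{y}\ge u_{j(K)}$. By \eqref{eq:closed}, this can happen only in the window where $\Pi_K$ is scheduled. If the machine rejects, then $\ip{a_K}{y}<0$ throughout that window, so it never happens. If the machine accepts, then $y$ moves during that window, so it does happen.
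\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\emph{Membership.} The ray $\tau\mapsto\tau p^*$ solves \eqref{eq:flow} from the origin, so $\|x(\tau)-\tau p^*\|\le\|x^0\|$ by Lemma~\ref{lm:legs}. Since $\gamma(x(\tau))$ has derivative $\|p(x(\tau))\|^2$,
\[
\int_0^\tau\|p(x)\|^2\le\gamma(x(\tau))\le\ip{p^*}{x(\tau)}\le\gamma^*\|x^0\|+\tau\|p^*\|^2.
\]
Before the last leg, $\|p(x)\|^2-\|p^*\|^2$ is a short positive rational, and hence is at least $2^{-\poly}$. So we can compute a short integer $\bar\tau$ such that $x(\bar\tau)$ lies on the last leg. The distance from $x(\bar\tau)$ to the line $\R p^*$ is $\|r\|$. By Proposition~\ref{prop:basic}, it is either $0$ or at least $2^{-b-1}\|x^0\|$.

Apply Lemma~\ref{lm:track} with $g_k$ a support vector of $\tilde x_k$ and $\delta=0$. Choose a short integer $1/h$ such that $2R\sqrt{h\bar\tau}<2^{-b-2}\|x^0\|$. The iterate with index $\bar\tau/h$ then distinguishes the two cases. An iterate is determined by the number of times each example has been used, so the computation takes polynomial space.

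\emph{Hardness.} The program in Theorem~\ref{thm:exp} loses a constant factor at every step. We now use one in which each value passes through only polynomially many such losses.

Consider a quantified Boolean formula $Q_1b_1\cdots Q_\ell b_\ell\,\varphi(b_1,\ldots,b_\ell)$. Deciding its truth, or its falsity, is $\PSPACE$-complete \citep{stockmeyer}. View it as a complete binary tree of depth $\ell$, whose leaves are the assignments. Lemma~\ref{lm:net} gives two blocks of projections, of constant size, for the networks
\[
(A,B)\mapsto(\max(A,B),0),\qquad (A,B)\mapsto(\min(A,B),0).
\]
Let $\kappa\in(0,1]$ be a lower bound for their two factors.

We use registers $y_0,y_1,\ldots,y_{\ell+O(1)}$, with input $y_0=1$ and all others zero. Put $\mu:=2^{-\ell}$. The following procedure evaluates a node into register $i\ge1$. It is called when all registers with index at least $i$ are zero.
\begin{itemize}
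\item At a leaf where $\varphi$ is false, do nothing.
\item At a leaf where $\varphi$ is true, project onto $\{y_i=\mu y_0\}$. This sends $(y_0,y_i)=(v,0)$ to $(v,\mu v)/(1+\mu^2)$.
\item At an internal node, evaluate the left child into register $i$ and the right child into register $i+1$. Then apply the $\max$ block (for $\exists$) or the $\min$ block (for $\forall$) to these two registers, using the next few registers as auxiliaries.
\end{itemize}
On return, the registers $1,\ldots,i-1$ are unchanged and those above $i$ are zero.

There are $2^\ell$ leaves, so $y_0\ge(1+4^{-\ell})^{-2^\ell}\ge1/3$ at all times. By induction, a node of height $j$ returns $0$ if it is false, and at least $\kappa^j\mu/3$ if it is true. Evaluate the root into register $1$, and then clear $y_0$. The output is zero if the formula is false, and has norm at least $\kappa^\ell\mu/3$ if it is true.

The program uses $O(\ell)$ different halfspaces. Pad the work done at each node to a common length with idle steps. The $\alpha$th step can then be found in polynomial time by descending the tree, so Theorem~\ref{thm:sim} applies. Since $\nu$ and $x^0$ are short, we get $\beta=0$ for a false formula and $\beta\ge2^{-b}$ for a true one, with $b$ polynomially bounded and computable in polynomial time.
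\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Both iterations satisfy the hypothesis of Lemma~\ref{lm:track} with $h=1$ and $\delta=\ln n$. For the second one, the probability vector $q_i\propto e^{-\ip{z_i}{x}}$ obeys
\[
\sum_iq_i\ip{z_i}{x}=-\sum_iq_i\ln q_i-\ln\sum_ie^{-\ip{z_i}{x}}\le\ln n+\gamma(x).
\]

Take a hard instance from Theorem~\ref{thm:pspace}. Scale the data by a rational number so that $R\le1$ and $\gamma^*\ge0.8$, which only rescales time. We know a short $\eta>0$ such that $r=0$ or $\|r\|\ge\eta$, and a short integer $\bar\tau$ such that $x(\bar\tau)$ is on the last leg.

For an integer $M\ge1$, the flow from $Mx^0$ is $Mx(\tau/M)$. Put $\tilde x_0:=Mx^0$ and $T:=M\bar\tau$. Lemma~\ref{lm:track} gives
\[
\|\tilde x_T-Mx(\bar\tau)\|\le\sqrt{2M\bar\tau(\ln n+2)}.
\]
Choose a short $M$ for which the right side is less than $M\eta/2-1$. A point within distance $1$ of $\tilde x_T$ is then at distance less than $M\eta/2$ from $\R p^*$ if and only if $r=0$.
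\end{proof}

\subsection{Counting the legs}

\begin{proof}[Proof of Theorem~\ref{thm:legs}]
By Lemma~\ref{lm:legs}, the faces $F(x^k)$ of $P$ are distinct. A polytope with at most $n$ vertices in $\R^m$ has $O(n^{\lfloor m/2\rfloor})$ faces for fixed $m$ \citep{mcmullen}. This proves the upper bound.

For the lower bound, let $\ell:=\lfloor m/2\rfloor$ and $k:=\lfloor n/m\rfloor-1$. The chords and the tangents of the parabola $s^2$ at the integers give the convex functions
\[
\phi(s):=\max_{0\le i<k}\big((2i+1)s-i(i+1)\big),\qquad\psi(s):=\max_{0\le i\le k}\big(2is-i^2\big).
\]
For $s\in[0,k]$ and $\omega:=\dist(s,\mathbb Z)$, we have $\phi(s)=s^2+\omega(1-\omega)$ and $\psi(s)=s^2-\omega^2$. Hence $\phi(s)-\psi(s)=\omega$.

Take $D:=2\ell-1$ and the coordinates $(x_0,\ldots,x_{D-1},\xi)$, with one more unused coordinate if $m$ is odd. Define the linear forms $U_0:=x_0$ and $U_{j+1}:=2k\varepsilon^{-j-1}(x_{2j}-x_{2j+1})$ for $0\le j<\ell-1$. Use the dataset \eqref{eq:groups} with
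\begin{align*}
L_{2j}&:=\big\{\varepsilon^{j+1}\big((2i+1)U_j-i(i+1)\xi\big)\ \big|\ 0\le i<k\big\}&&(0\le j<\ell),\\
L_{2j+1}&:=\big\{\varepsilon^{j+1}\big(2iU_j-i^2\xi\big)\ \big|\ 0\le i\le k\big\}&&(0\le j<\ell-1).
\end{align*}
There are at most $m(k+1)\le n$ examples, and we repeat one of them to get exactly $n$. All the forms have norm $O(k^2\varepsilon)$. Choose a rational $\varepsilon>0$ for which these norms are at most $\min\{\rho,1/(4k)\}$.

Start from $\xi=1$ with all other coordinates zero. This point is tied and has margin $0$, so Lemma~\ref{lm:tie} applies. For $\tau\le2k$ we have $\xi\in[1/2,3/2]$ and $x_0\ge\tau$. Put $s_j:=U_j/\xi$. By continuity, $s_0$ takes every value in $[0,k]$ during this time. Whenever $s_j\in[0,k]$, the tie between groups $2j$ and $2j+1$ reads
\[
s_{j+1}=2k\big(\phi(s_j)-\psi(s_j)\big)=2k\dist(s_j,\mathbb Z).
\]
This map sends each interval $(i,i+1)$ onto $(0,k]$. So for every $(i_0,\ldots,i_{\ell-1})\in\{0,\ldots,k-1\}^\ell$ there is a time at which $s_j\in(i_j,i_j+1)$ for all $j$. At that time, the only support vector in group $2j$ is the one with index $i_j$.

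The flow therefore meets at least $k^\ell$ different support sets. By Lemma~\ref{lm:legs}(i), each leg accounts for at most two of them, one at its start and one in its interior.
\end{proof}

\section{Concluding remarks}

The KL inequality gives the exact exponential rate of steepest ascent on the margin, unless the curve arrives in finite time. We have shown that recognizing this exception is $\EXP$-complete, and that computing the coefficient in front of the rate to polynomially many bits is $\PSPACE$-hard. The constructions contain exponentially small quantities, and Corollary~\ref{cor:gd} uses a large initial point. Two questions are left open: whether $\beta$ can be approximated to constant accuracy in polynomial time, and whether normalized gradient descent is still hard to predict when it starts at the origin.

\appendix
\section{Omitted technical proofs}

\begin{proof}[Proof of Lemma~\ref{lm:legs}]
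For all $x,x'$,
\[
\ip{p(x)-p(x')}{x-x'}=\big(\gamma(x)-\ip{p(x')}{x}\big)+\big(\gamma(x')-\ip{p(x)}{x'}\big)\le0.
\]
So the distance between two solutions is nonincreasing, which gives uniqueness.

To construct the solution, suppose that $x^k$ is given and let $p_k:=p(x^k)$. Consider the affine functions $d_i(\tau):=\ip{z_i-p_k}{x^k+\tau p_k}$. We have $d_i(0)\ge0$, with equality exactly for $i\in I(x^k)$. For these indices the slope $\ip{z_i-p_k}{p_k}$ is nonnegative, because $p_k$ has least norm in $F(x^k)$. Hence all the $d_i$ stay nonnegative up to a maximal time $\tau_k\in(0,\infty]$. If $\tau_k$ is finite, it is the fraction in (iii).

Let $I'\subseteq I(x^k)$ be the set of indices with $d_i\equiv0$. In any representation of $p_k$ by support vectors of $x^k$, the weighted average of the slopes is zero. So $I'$ contains every index of positive weight. The support set of $x^k+\tau p_k$ equals $I'$ for $0<\tau<\tau_k$, and contains $I'$ at the endpoints. Thus $p(x^k+\tau p_k)=p_k$ for $0\le\tau<\tau_k$. The segment therefore solves \eqref{eq:flow}, and (i) and (ii) hold.

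If $\tau_k<\infty$, put $x^{k+1}:=x^k+\tau_kp_k$. The face $F(x^{k+1})$ contains $p_k$ and an example with $\ip{z_i-p_k}{p_k}<0$, so $\|p_{k+1}\|<\|p_k\|$. Since $P$ has finitely many faces, some $\tau_L$ is infinite. Then $\ip{z_i-p_L}{p_L}\ge0$ for all $i$, which means that $p_L=p^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:track}]
Let $\tilde x(\tau)$ be the linear interpolation with $\tilde x(kh)=\tilde x_k$. On the $k$th interval, $\|\tilde x-\tilde x_k\|\le hR$, so $\ip{g_k}{\tilde x}\le\gamma(\tilde x)+\delta+2hR^2$. Therefore
\[
\frac12\frac{d}{d\tau}\|\tilde x-x\|^2
=\big(\ip{g_k}{\tilde x}-\ip{p(x)}{\tilde x}\big)+\big(\gamma(x)-\ip{g_k}{x}\big)\le\delta+2hR^2.
\]
Integrating gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Along the flow of Lemma~\ref{lm:legs}, $\gamma(x)$ has derivative $\|p(x)\|^2$ and $\|x\|^2/2$ has derivative $\gamma(x)\ge0$. Hence $\|x^0\|\le\|x(\tau)\|\le\|x^0\|+R\tau$. So $t:=\int_0^\tau\|x\|^{-1}$ ranges over $[0,\infty)$, and $w:=x/\|x\|$ solves \eqref{eq:sphere} in the time $t$.

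Conversely, let $w$ solve \eqref{eq:sphere}. Then $\|x^0\|\exp(\int_0^t\gamma(w))\,w(t)$ solves \eqref{eq:flow} after the inverse change of time. This gives uniqueness, together with the identity $\|x\|=\|x^0\|\exp\int_0^t\gamma(w)$.

On each leg, $\gamma(w)=\ip{p}{w}$ with $p$ constant. Thus
\[
\frac{d}{dt}\gamma(w)=\|p\|^2-\gamma(w)^2\ge(\gamma^*)^2-\gamma(w)^2.
\]
By comparison, $\gamma(w(t))\ge\gamma^*\tanh(\gamma^*t)$. With \eqref{eq:bias}, this gives $\|w(t)-w^*\|\le2e^{-\gamma^*t}$. It also gives $0\le\int_0^\infty(\gamma^*-\gamma(w))\,dt\le\ln2$.

On the last leg, the sine of the angle between $w$ and $w^*$ is $\|r\|/\|x\|$, and this angle tends to zero. Hence
\[
\beta=\lim_{t\to\infty}e^{\gamma^*t}\frac{\|r\|}{\|x\|}=\frac{\|r\|}{\|x^0\|}\exp\int_0^\infty\big(\gamma^*-\gamma(w)\big)\,dt,
\]
which proves the bounds on $\beta$. If $r=0$, then $w=w^*$ on the last leg. Conversely, $w^*$ is a stationary point of \eqref{eq:sphere}, so a curve that reaches it has $\beta=0$. Finally, on the last leg $p(w)=p^*$ and $\gamma(w)=\ip{p^*}{w}$, so \eqref{eq:bias} and \eqref{eq:KL} are equalities.
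\end{proof}

\end{document}
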